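# The Exact Convex Barrier under Right-Rotationally Invariant Designs: Arbitrary Penalties, Tuning, and Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest asymptotic mean squared error of convex-penalized least squares in high-dimensional linear regression with a right-rotationally invariant design. Tan, Yang and Rush bounded this error from below by the Bayes-VAMP risk, for fixed separable penalties subject to a width condition. We obtain its exact value from a scalar fixed-point equation and construct a separable penalty that attains it. The matching lower bound covers non-separable, dimension-dependent penalties, and it needs no width condition when ties are broken by minimum norm.

The lower bound follows from a Pythagorean inequality: the error of a competitor exceeds the optimum by at least its squared distance to the optimal estimator. This holds simultaneously for all convex combinations of $e^{o(p)}$ bounded estimators, which may be fitted on subsamples. We also show that the barrier itself is monotone in the Stieltjes order of the design spectrum, for every prior.

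## 1 Introduction

Ridge regression, the Lasso and their relatives add a convex penalty to the least-squares loss. In practice the penalty is tuned on the data, and several fits are often averaged. This paper finds the accuracy of the best such procedure as a function of the signal law, the noise level and the design spectrum.

**Statistical model.** We observe $X\in\mathbb R^{n\times p}$ and $y=X\beta^\star+\varepsilon$, with $n$ proportional to $p$. The design is right-rotationally invariant (RRI), the spectrum of $X^TX$ tends to a law $\mu$, and the coordinates of $\beta^\star$ have limiting law $\pi$. We study
$$
\widehat\beta^{\rho,W}\in\arg\min_{\beta\in\mathbb R^p}\Big\{\tfrac12(y-X\beta)^TW(y-X\beta)+\rho(\beta)\Big\},\tag{1.1}
$$
where $\rho$ is convex. The choice $W=I$ gives penalized least squares. A diagonal $W$ with entries in $\{0,1\}$ gives a fit on a subsample.

Tan, Yang and Rush (2026), cited below as TYR, call the best achievable asymptotic error the *convex barrier*. Their main result, Theorem 3.6, takes $W=I$ and $\rho(\beta)=\sum_jh(\beta_j)$ with $h$ fixed. It bounds the error from below by the Bayes-VAMP risk $m_\pi(\tau_B^+)$. In one spectral regime it also requires $h$ to have bounded width.

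**A motivating example.** Let the signal entries be independent random signs. Use the two-point spectrum from the introduction of TYR, with half of the eigenvalues at $1-t$ and half at $1+t$, where $0\le t<1$. In Section 3.3 we show that, as the noise variance $\sigma^2$ tends to zero,
$$
m_\pi(\tau_B^+)\le 2e^{-(1-t^2)/(2\sigma^2)},\qquad\text{whereas}\qquad \text{convex barrier}\sim\frac{\sigma^2}{2\sqrt{1-t^2}}.\tag{1.2}
$$
The known lower bound can thus be smaller than the barrier by an exponential factor.

**From a lower bound to the barrier itself.** By Theorem 3.10 of TYR, their bound is attained exactly when $\pi*N(0,\tau_B^+)$ is log-concave. Otherwise they prove that a gap exists, but they do not determine its size or its dependence on the spectrum. We answer the following question.

> *What is the convex barrier for a general prior and spectrum, and can it be crossed by non-separable penalties, data-driven tuning, or averaging?*

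### 1.1 Main contributions

(i) **The exact barrier.** We identify the barrier $R$ and a separable penalty that attains it. The lower bound holds for all permutation-invariant convex penalties, and for all convex penalties if the signal is exchangeable. It uses no width condition.

(ii) **A projection inequality.** Asymptotically, the optimal estimator is the projection of $\beta^\star$ onto the convex hull of itself and any $e^{o(p)}$ bounded estimators of the form (1.1). Hence cross-validation, subsample bagging and convex stacking over such a family cannot improve on $R$, even with weights chosen by an oracle.

(iii) **Spectral ordering of the barrier.** The barrier is monotone in Stieltjes order for every prior. TYR prove this for their lower bound, and for the barrier only in the log-concave regime.

### 1.2 Relation to prior work

The closest works are TYR and Celentano and Montanari (2022). The latter treat iid Gaussian designs and symmetric penalties of bounded width, and they express their lower bound through the best convex denoiser in a sequence model. Exact risks of individual separable penalties under RRI designs are due to Gerbelot et al. (2020), Li and Sur (2026), and TYR. Koriyama et al. (2024) compute the risk of subsample ensembles for Gaussian designs and separable penalties. They find that such ensembles can beat the optimally tuned Lasso. Our theorem shows where these gains stop for quadratic losses.

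Our scalar denoiser is built from the antitonic score projection of Feng et al. (2024), who used it to optimize convex losses in fixed dimension. We approximate the optimal estimator by vector approximate message passing (VAMP; Rangan et al., 2019) started at a fixed point, as in Li and Sur (2026) and TYR. We analyze that iteration by the conditioning method of Bolthausen (2014), in the Haar form of Rangan et al. (2019) and Takeuchi (2020).

Competing estimators are handled by a change of measure of Kac–Rice type. It plays the role that the convex Gaussian min-max theorem (Thrampoulidis et al., 2014) has for Gaussian designs. Its proof averages a determinant over signed permutations, an idea from Marcus et al. (2022).

### 1.3 Organization of the paper

Section 2 gives the model and defines $R$. Section 3 states the main results, and Section 4 discusses bounded width. The proofs are in the appendices.

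## 2 Model and the spectrum-dependent barrier

### 2.1 Model and penalties

**Notation.** We write $|x|$ for the Euclidean norm, $\langle x,x'\rangle=x^Tx'/p$, and $\|x\|^2=|x|^2/p$. Thus $\|\widehat\beta-\beta^\star\|^2$ is the mean squared error. The variables $B\sim\pi$ and $Z\sim N(0,1)$ are independent, and $S\sim\mu$.

**Standing assumptions.** The first three are those of TYR, with the trivial case of a point-mass prior removed.

**Assumption 2.1 (RRI design).** We have $X=U\Sigma V^T$, with $V$ Haar on $\mathbb O(p)$ and independent of $(U,\Sigma,\beta^\star)$. Almost surely, $\limsup\|X\|_{\rm op}<\infty$ and the empirical spectral law of $X^TX$ converges to a compactly supported $\mu$ with $\mathbb E S>0$.

**Assumption 2.2 (Noise).** The vector $\varepsilon\sim N(0,\sigma^2I_n)$, with $\sigma^2>0$, is independent of $(U,\Sigma,V,\beta^\star)$.

**Assumption 2.3 (Signal).** Almost surely, the empirical law of $\beta^\star$ converges in $W_2$ to $\pi$, whose variance $V_\pi$ is positive.

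**Assumption 2.4 (Programs).** Fix a constant $M>\max\{1,1/\mathbb ES\}$. A *program* is a pair $(\rho,W)$ such that:

- $\rho:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
- $W$ is symmetric with eigenvalues in $\{0\}\cup[1/M,1]$, and $\operatorname{tr}(X^TWX)\ge p/M$.

Programs may depend on $p$, on $(U,\Sigma)$, on the empirical law of $\beta^\star$, and on independent randomization. Either all the penalties are permutation invariant, or $\beta^\star$ is exchangeable given $(U,\Sigma)$.

The last requirement prevents a penalty from encoding $\beta^\star$. From now on, $\widehat\beta^{\rho,W}$ denotes the minimizer of (1.1) of least norm. If there is no minimizer, its norm and error are $+\infty$.

### 2.2 The scalar benchmark

**The prior stage.** Let $\mathcal G$ be the set of nondecreasing $1$-Lipschitz functions on $\mathbb R$. These are exactly the proximal maps of scalar convex penalties (Combettes and Pesquet, 2008, Proposition 2.4).

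For $\tau>0$, let $P_\tau$ be the distribution function of $Y=B+\sqrt\tau Z$. Let $f_\tau$ be the posterior mean and $m_\pi(\tau)$ its risk. Let $\widehat J_\tau$ be the least concave majorant of $J_\tau=P_\tau'\circ P_\tau^{-1}$ on $[0,1]$, and set
$$
g_\tau(x)=x+\tau\widehat J_\tau'(P_\tau(x)),\qquad m_{\rm cvx}(\tau)=\mathbb E(g_\tau(Y)-B)^2 .
$$

**Lemma 2.5.** *We have $g_\tau\in\mathcal G$ and $\mathbb Eg_\tau'(Y)=m_{\rm cvx}(\tau)/\tau$. For all $g\in\mathcal G$ and $\lambda\in\mathbb R$,*
$$
\mathbb E\big[(g(B+\lambda\sqrt\tau Z)-B)\,(g_\tau(Y)-B)\big]\ge\min\{\lambda,1\}\,m_{\rm cvx}(\tau).\tag{2.1}
$$
*The function $m_{\rm cvx}$ is continuous and strictly increasing, and $0<m_{\rm cvx}(\tau)\le V_\pi\tau/(V_\pi+\tau)$.*

The associated extrinsic variance is
$$
\mathcal E_{\rm cvx}(\tau)=\frac{m_{\rm cvx}(\tau)}{1-m_{\rm cvx}(\tau)/\tau}\in(0,V_\pi].
$$

**The spectrum stage.** With $G_\mu(\gamma)=\mathbb E[1/(S+\gamma)]$, define
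$$
L_\mu(\omega)=\frac{\sigma^2G_\mu(\gamma)}{1-\gamma G_\mu(\gamma)},\qquad\gamma=\sigma^2/\omega .
$$
This map is continuous and nondecreasing, and $L_\mu(0+)>0$ (TYR, Lemma D.4).

**The fixed point.** By the intermediate value theorem, there is a solution $\tau_*>0$ of
$$
\tau=L_\mu(\mathcal E_{\rm cvx}(\tau)).\tag{2.2}
$$
Fix any solution; Proposition 3.2 will show that there is only one. The variance $\tau_B^+$ of TYR is the largest solution of the same equation with $m_\pi$ in place of $m_{\rm cvx}$. Put
$$
R=m_{\rm cvx}(\tau_*),\qquad g_*=g_{\tau_*},\qquad a_*=R/\tau_*,\qquad\omega_*=\mathcal E_{\rm cvx}(\tau_*),\qquad\gamma_*=\sigma^2/\omega_* .
$$
Then $0<a_*<1$, and (2.2) gives
$$
\gamma_*G_\mu(\gamma_*)=1-a_*,\qquad R=a_*\tau_*=(1-a_*)\omega_*=\sigma^2G_\mu(\gamma_*).\tag{2.3}
$$
Let $h_*$ be a convex penalty with $\operatorname{Prox}_{(\tau_*/\sigma^2)h_*}=g_*$. Let $\widehat\beta_{\rm opt}$ be the estimator (1.1) with $W=I$ and $\rho(\beta)=\sum_jh_*(\beta_j)$.

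## 3 Main results

### 3.1 The exact barrier and a projection inequality

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold. Let $\widehat\beta_1,\dots,\widehat\beta_{N_p}$ be the estimators of $N_p$ programs, where $\log N_p=o(p)$, and let $\eta>0$.*

*(i) **Attainment.** We have $\|\widehat\beta_{\rm opt}-\beta^\star\|^2\to R$ in probability.*

*(ii) **Projection inequality.** With probability tending to one, every $\bar\beta$ in the convex hull of $\{\widehat\beta_k:\|\widehat\beta_k\|\le M\}$ satisfies*
$$
\|\bar\beta-\beta^\star\|^2\ \ge\ R+\|\bar\beta-\widehat\beta_{\rm opt}\|^2-\eta .\tag{3.1}
$$

*(iii) **Lower bound.** With probability tending to one, $\min_k\|\widehat\beta_k-\beta^\star\|^2\ge R-\eta$.*

The proof is in Appendix D. Because (3.1) holds on the whole hull, the averaging weights may depend on the data and on $\beta^\star$. The inequality also shows that any procedure in this class with error near $R$ is close to $\widehat\beta_{\rm opt}$. Some bound on $N_p$ is needed: for a binary signal, one of $2^p$ point constraints has zero error.

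**Remark.** The proof shows that the strongly convex penalty $h_*(x)+tx^2/2$ has asymptotic error at most $R+O(\sqrt t)$ as $t\downarrow0$. Strongly convex penalties are admissible in TYR. With least-norm minimizers, $R$ is therefore also the infimum over their class.

### 3.2 Spectral ordering of the barrier

**Proposition 3.2.** *Equation (2.2) has a unique solution. For two spectral laws with the same $\pi$ and $\sigma^2$, the difference $R(\mu_2)-R(\mu_1)$ has the sign of $G_{\mu_2}(\gamma)-G_{\mu_1}(\gamma)$ at the single point $\gamma=\gamma_*(\mu_1)$. In particular, $G_{\mu_2}\ge G_{\mu_1}$ implies $R(\mu_2)\ge R(\mu_1)$.*

The Stieltjes comparisons of TYR now apply to the barrier for every prior. For example, the flat spectrum minimizes it at fixed mean. Appending a Gaussian layer to a product design (TYR, Section 4.4) strictly increases it.

### 3.3 Strict gaps and an optimal penalty

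**Corollary 3.3.** *With $\tau=\tau_B^+$ and $Y=B+\sqrt\tau Z$, we have $\tau_*\ge\tau$ and*
$$
R\ge m_\pi(\tau)+\mathbb E(g_\tau(Y)-f_\tau(Y))^2 .
$$

The last term vanishes exactly when $Y$ has a log-concave density, in agreement with the criterion of TYR. Proposition 3.2 and Corollary 3.3 are proved in Appendix E.

**Example: the Rademacher prior.** Here $f_\tau(x)=\tanh(x/\tau)$. For $\tau<1$, let $x_\tau>0$ solve $x=\tanh(x/\tau)$. Appendix A shows that
$$
g_\tau(x)=x\quad\text{for }|x|\le x_\tau,\qquad g_\tau(x)=\tanh(x/\tau)\quad\text{otherwise}.\tag{3.2}
$$
When $\tau_*<1$, the optimal penalty is therefore flat on $[-x_{\tau_*},x_{\tau_*}]$. As $\tau\to0$, the quantity $1-x_\tau$ is exponentially small, so $\mathbb Eg_\tau'(Y)\to1/2$.

Suppose that $\mathbb E[1/S]<\infty$. Jensen's inequality gives
$$
L_\mu(\omega)+\omega=\big(\mathbb E[(\omega+\sigma^2/S)^{-1}]\big)^{-1}\le\omega+\sigma^2\mathbb E[1/S].
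$$
Hence $\tau_B^+\le\tau_*\le\sigma^2\mathbb E[1/S]$, and $a_*\to1/2$ as $\sigma\to0$. By (2.3), $R\sim\sigma^2/(2\gamma)$, where $\gamma$ solves $\gamma G_\mu(\gamma)=1/2$. For the two-point spectrum, $\gamma=\sqrt{1-t^2}$ and $\mathbb E[1/S]=1/(1-t^2)$. The sign estimator gives $m_\pi(\tau)\le2e^{-1/(2\tau)}$, which completes the proof of (1.2).

## 4 The role of bounded width

TYR allow an arbitrary selection among the minimizers. They impose bounded width when $p_0=\mu(\{0\})>0$ and $I_+=\mathbb E[S^{-1}\mathbf 1_{S>0}]<\infty$. The next result shows that the selection matters only when the minimizers solve the unpenalized normal equations.

**Proposition 4.1.** *Let Assumptions 2.1–2.4 hold with $W=I$, and let $\eta>0$. With probability tending to one, every minimizer $\widehat\beta$ of (1.1) with $X^T(y-X\widehat\beta)\ne0$ has error at least $R-\eta$. The same holds for all minimizers if $p_0=0$, if $I_+=\infty$, or if $\rho$ has at most one minimizer.*

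In the remaining case some restriction is necessary, as Celentano and Montanari (2022) observed for Gaussian designs. Take $\rho=0$, a Gaussian prior, and $X^TX$ a projection of rank $\lfloor p/2\rfloor$. The minimizer $\beta^\star+X^+\varepsilon$ has limiting error $\sigma^2/2$, while $R\ge V_\pi/2$. In that remaining case we make no claim about selections other than the least-norm one. The bound of TYR continues to apply there under their width condition.

## Appendix A. Proof of Lemma 2.5

By Tweedie's formula, $\psi^0(x):=x-f_\tau(x)$ is $-\tau$ times the score of $Y$. Its derivative is at most one, since $f_\tau$ is nondecreasing. The density of $Y$ is smooth and uniformly continuous, with finite Fisher information. For such densities, Feng et al. (2024, Lemma 1, Theorem 2 and Eq. (18)) show that $\widehat J_\tau'\circ P_\tau$ is the $L^2(P_\tau)$ projection of the score onto the nonincreasing functions. So $\psi(x):=x-g_\tau(x)$ is the projection of $\psi^0$ onto the cone of nondecreasing functions.

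Since $J_\tau$ is $C^1$ on $(0,1)$, so is $\widehat J_\tau$. It is affine on each component of $\{\widehat J_\tau>J_\tau\}$ and tangent to $J_\tau$ elsewhere. Thus $\psi$ is continuous, equals $\psi^0$ on a closed set, and is constant on each component of the complement. It follows that $\psi$ is $1$-Lipschitz, so $g_\tau\in\mathcal G$.

Let $Q=\sqrt\tau Z$ and $D=g_\tau(Y)-B=Q-\psi(Y)$. Then $\mathbb E[D\mid Y]=(\psi^0-\psi)(Y)$. The projection is characterized by
$$
\mathbb E[\psi(Y)D]=0,\qquad\mathbb E[\Psi(Y)D]\le0\quad\text{for all nondecreasing }\Psi\in L^2(P_\tau).\tag{A.1}
$$
Hence $\mathbb ED=0$ and $\mathbb E[QD]=\mathbb ED^2=m_{\rm cvx}(\tau)$. Stein's lemma gives the formula for $\mathbb Eg_\tau'(Y)$.

Fix $g\in\mathcal G$ and put $\Psi(x)=x-g(x)$, which is nondecreasing. For $\lambda\le1$, inequality (2.1) says that $\mathbb E[\Psi(B+\lambda Q)D]\le0$.

*Case $\lambda\le0$.* As functions of the independent pair $(B,-Q)$, the factor $\Psi(B+\lambda Q)$ is coordinatewise nondecreasing and $D$ is coordinatewise nonincreasing. Harris's inequality and $\mathbb ED=0$ give the claim.

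*Case $0\le\lambda\le1$.* Write $B+\lambda Q=\lambda Y+(1-\lambda)B$. Given $Y$, the first factor is nondecreasing in $B$ and $D$ is decreasing in $B$. So the expectation is at most $\mathbb E[\bar\Psi(Y)D]$, where
$$
\bar\Psi(x)=\mathbb E[\Psi(\lambda x+(1-\lambda)B)\mid Y=x].
$$
The posterior of $B$ is stochastically increasing in $x$, by the monotone likelihood ratio property. Thus $\bar\Psi$ is nondecreasing, and (A.1) applies.

*Case $\lambda\ge1$.* Let $Q'\sim N(0,(\lambda^2-1)\tau)$ be independent, so that $Q+Q'$ has the law of $\lambda Q$. Given $B$, both $g(B+\lambda Q)$ and $D$ are nondecreasing in $Q$. The Hardy–Littlewood rearrangement inequality gives
$$
\mathbb E[g(B+\lambda Q)D]\ge\mathbb E[g(B+Q+Q')D].
$$
Now condition on $Q'$ and apply the case $\lambda=1$ to $g(\cdot+Q')\in\mathcal G$.

Taking $\lambda=1$ and using Cauchy–Schwarz shows that $g_\tau$ minimizes the risk over $\mathcal G$. So $\sqrt{m_{\rm cvx}}$ is $1$-Lipschitz in $\sqrt\tau$. The upper bound comes from the best affine estimator, and positivity from $m_{\rm cvx}\ge m_\pi>0$. For $\tau<\tau'$, the function $\mathbb Eg_{\tau'}(\cdot+\sqrt{\tau'-\tau}\,Z)$ lies in $\mathcal G$. Since $g_{\tau'}$ is not constant, Jensen's inequality gives $m_{\rm cvx}(\tau)<m_{\rm cvx}(\tau')$. ∎

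For the Rademacher prior, $\psi^0\mathbf 1_{|x|>x_\tau}$ is nondecreasing. The remainder $\psi^0\mathbf 1_{|x|\le x_\tau}$ is odd, and nonpositive for $x\ge0$. By symmetry of $Y$, condition (A.1) holds, which proves (3.2).

## Appendix B. A change of measure for Haar matrices

Let $p\ge3$. Let $F,\tilde F:\mathbb R^p\to\mathbb R$ be convex and $C^2$, with $F$ strongly convex. Let $b$ be a random vector with density $\varphi$, independent of the Haar matrix $V$. Let $w$ minimize $F(w)-b^Tw+\tilde F(V^Tw)$. The optimality condition is
$$
s=\nabla F(w)-b,\qquad\tilde s=-\nabla\tilde F(\tilde w),\tag{B.1}
$$
with $(\tilde w,\tilde s)=(V^Tw,V^Ts)$. Let $\vartheta$ be the angle between $w$ and $s$, taken to be zero if either vanishes.

**The planted measure.** Draw $b$ and two uniform Euclidean unit vectors $z,\tilde u$, all independent. A *completion* consists of unit vectors $u\perp z$ and $\tilde z\perp\tilde u$ and positive numbers $\alpha_1,\alpha_2,\gamma_1,\gamma_2$ such that (B.1) holds for
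$$
\begin{aligned}
w&=\alpha_1u+\alpha_2z,& s&=-\gamma_1\alpha_1u+\gamma_2\alpha_2z,\\
\tilde w&=\alpha_1\tilde u+\alpha_2\tilde z,&\tilde s&=-\gamma_1\alpha_1\tilde u+\gamma_2\alpha_2\tilde z .
\end{aligned}\tag{B.2}
$$
There is at most one completion. Indeed, any two satisfy
$$
(w-w')^T(s-s')-(\tilde w-\tilde w')^T(\tilde s-\tilde s')=-(\gamma_1+\gamma_1')\alpha_1\alpha_1'(1-u^Tu')-(\gamma_2+\gamma_2')\alpha_2\alpha_2'(1-\tilde z^T\tilde z').
$$
The left side is nonnegative, and positive unless $w=w'$. So $w=w'$, $u=u'$ and $\tilde z=\tilde z'$, and the coefficients agree too.

When a completion exists, draw $V$ from Haar measure conditioned on $V\tilde u=u$ and $V\tilde z=z$. The vector $w$ in (B.2) is then the minimizer for $(b,V)$. Let $\mathbb Q$ be the resulting measure, restricted to the event that a completion exists.

**Lemma B.1.** *Let $\mathcal B$ be an event determined by $(b,w,\tilde w)$ and by $k$ products $Vx$ or $V^Tx$, where each $x$ is a function of the earlier products. Then*
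$$
\mathbb E[\sin\vartheta\,\mathbf 1_{\mathcal B}]\le(2p)^{k+1}\,\mathbb Q(\mathcal B).
$$

*Proof.* Put $m=p-2$, $H=\nabla^2F(w)$ and $\tilde H=\nabla^2\tilde F(\tilde w)$.

*Step 1: change variables from $b$ to $\tilde w$.* For fixed $V$, the map $\tilde w\mapsto b=\nabla F(V\tilde w)+V\nabla\tilde F(\tilde w)$ is a diffeomorphism. Hence
$$
\mathbb E[\sin\vartheta\,\mathbf 1_{\mathcal B}]=\int\sin\vartheta\ \mathbb E_V\big[\varphi(b)\det(V^THV+\tilde H)\,\mathbf 1_{\mathcal B}\big]\,d\tilde w.\tag{B.3}
$$
Fix $\tilde w$ with $\sin\vartheta>0$, and let $E=\operatorname{span}(\tilde w,\tilde s)$. The restriction $V|_E$ determines $w$, $s$, $b$ and $H$.

*Step 2: average the determinant.* On $E\oplus E^\perp\oplus E^\perp$, let $\mathcal H$ be the positive semidefinite matrix of the form
$$
(x_0,x_1,x_2)\mapsto(x_0+x_1)^TV^THV(x_0+x_1)+(x_0+x_2)^T\tilde H(x_0+x_2).
$$
Given an orthonormal basis of $E^\perp$ and sets $I,J\subset[m]$, let $T_{IJ}\ge0$ be the principal minor of $\mathcal H$ on the coordinates $x_0$, $(x_1)_I$ and $(x_2)_J$.

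Let $\Pi$ fix $E$ and act on this basis as a signed permutation. Then $V^THV+\Pi\tilde H\Pi^T$ is the matrix of the form with $x_2=\Pi^Tx_1$. Expand its determinant by the Cauchy–Binet formula. Averaging over the signs removes the non-principal minors. Averaging over the permutation then gives
$$
\operatorname{Av}_\Pi\det(V^THV+\Pi\tilde H\Pi^T)=\sum_{|I|+|J|=m}\frac{T_{IJ}}{\binom m{|I|}}=(m+1)\int_0^1\sum_{|I|+|J|=m}a^{|J|}(1-a)^{|I|}T_{IJ}\,da.\tag{B.4}
$$

Now condition on $V|_E$ and on the $k$ products. This fixes $\mathbf 1_{\mathcal B}$, and it reveals $V$ on at most $k$ directions of $E^\perp$. Start the basis with these directions. The conditional law of $V$ is invariant under $V\mapsto V\Pi$ whenever $\Pi$ fixes them, and such $\Pi$ form a subgroup of index at most $(2p)^k$. All the determinants are nonnegative. So the conditional mean of the determinant in (B.3) is at most $(2p)^k$ times the conditional mean of (B.4).

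*Step 3: write $a$ in terms of an angle.* Let $\phi$ be such that $\phi$ and $\vartheta-\phi$ are both positive and acute. Let $\tilde z\in E$ be the unit vector at angle $\phi$ from $\tilde w$ towards $\tilde s$. Let $\tilde u\in E$ be its unit normal with $\tilde u^T\tilde w>0$, and put $(u,z)=(V\tilde u,V\tilde z)$. Then (B.2) holds with positive coefficients, and
$$
a:=\frac{\gamma_1}{\gamma_1+\gamma_2}=\frac{\cos\phi\,\sin(\vartheta-\phi)}{\sin\vartheta}.
$$
As $\phi$ varies, $a$ covers $(0,1)$, and $|da/d\phi|\le1/\sin\vartheta$.

Let $\mathcal H_\gamma=\mathcal H+\operatorname{diag}(0,\gamma_1I_m,\gamma_2I_m)$. Its determinant depends on $V$ only through $V|_E$, and it equals $\sum_{I,J}\gamma_1^{m-|I|}\gamma_2^{m-|J|}T_{IJ}$. Hence the integrand in (B.4) is at most $(\gamma_1+\gamma_2)^{-m}\det\mathcal H_\gamma$. We obtain
$$
\mathbb E[\sin\vartheta\,\mathbf 1_{\mathcal B}]\le(2p)^k(m+1)\iint\mathbb E_{z,u}\Big[\varphi(b)\,\frac{\det\mathcal H_\gamma}{(\gamma_1+\gamma_2)^m}\,\mathbb P_V(\mathcal B\mid V|_E)\Big]d\phi\,d\tilde w,\tag{B.5}
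$$
where $(z,u)$ is a uniform orthonormal pair.

*Step 4: recognize a Jacobian.* Fix $z$. The map $(\tilde w,\phi,u)\mapsto(\tilde u,b)$ is injective, because completions are unique. We claim that its Jacobian is $(\gamma_1+\gamma_2)^{-m}\det\mathcal H_\gamma$.

Identify the two copies of $\mathbb R^p$ through $V$ at the point in question. Write $d\tilde u=-\chi\tilde z+\zeta_1$ and $d\tilde z=\chi\tilde u+\zeta_2$, with $\zeta_1,\zeta_2\in E^\perp$. Set
$$
x_0=(d\alpha_1,d\alpha_2),\qquad x_1=\alpha_1\,du,\qquad x_2=\alpha_1\zeta_1+\alpha_2\zeta_2 .
$$
With $\alpha^\perp=(\alpha_2,-\alpha_1)$, we have
$$
dw=(x_0,x_1),\qquad d\tilde w=(x_0+\chi\alpha^\perp,\ x_2),\qquad d\phi=x_0^T\alpha^\perp/|\alpha^\perp|^2 .
$$
So the linear map $(\chi,x_0,x_1,x_2)\mapsto(d\tilde w,d\phi,du)$ has determinant $\pm\alpha_1^{-m}$.

The components of $ds$ and $d\tilde s$ in $E$ agree up to multiples of $\chi$. Their components in $E^\perp$ are $-\gamma_1x_1$ and $\gamma_2x_2-(\gamma_1+\gamma_2)\alpha_1\zeta_1$, respectively. Substituting into $db=H\,dw-ds$ and $d\tilde s=-\tilde H\,d\tilde w$ gives
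$$
\big(db,\ (\gamma_1+\gamma_2)\alpha_1\zeta_1\big)=\mathcal H_\gamma(x_0,x_1,x_2)+\text{a multiple of }\chi .
$$
Since $d\tilde u=(-\chi,\zeta_1)$, the claim follows.

By the area formula, the double integral in (B.5) equals $\mathbb Q(\mathcal B)\,|\mathbb S^{p-1}|/|\mathbb S^{p-2}|$. This ratio of surface areas is at most $2$. ∎

## Appendix C. Concentration and state evolution

**Conventions.** If the penalties are permutation invariant, apply an independent uniform permutation to $\beta^\star$ and to the columns of $X$. This changes none of the errors and makes $\beta^\star$ exchangeable.

Now condition on $(U,\Sigma)$, on the empirical law of $\beta^\star$, and on the programs. These become deterministic, and $\beta^\star$ is a uniform permutation of a fixed vector. By dominated convergence, it suffices to argue in this setting.

An event holds *with overwhelming probability* (w.o.p.) if its complement has measure at most $e^{-cp}$ for all large $p$. Here $c>0$ and the threshold on $p$ must not depend on the program. We write $x\simeq x'$ if, for every $\delta>0$, the two sides differ by at most $\delta$ w.o.p. For vectors the difference is measured in $\|\cdot\|$.

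### C.1 The prior stage

Let $z_0,\dots,z_k$ be independent standard Gaussian vectors, independent of $\beta^\star$. Write $z[\mathbf c]=\sum_j\mathbf c_jz_j$. Let $\beta'$ be an independent vector with iid entries of law $\pi$. If $\Phi\ge0$ has a bounded Lipschitz constant for $\|\cdot\|$, then
$$
\Phi(\beta^\star,z_0,\dots,z_k)\simeq\big(\mathbb E\,\Phi(\beta',z_0,\dots,z_k)^2\big)^{1/2}.\tag{C.1}
$$
To see this, use Gaussian concentration for the $z_j$. For $\beta^\star$, use the inequality of Maurey (1979): the Hamming $\delta p$-neighborhood of a set of permutations of measure at least $1/2$ has measure at least $1-2e^{-\delta^2p/64}$. By Assumption 2.3, permuting $\delta p$ coordinates of $\beta^\star$ moves it by an amount that vanishes with $\delta$, uniformly in $p$. So $\Phi$ concentrates about a constant, both w.o.p. and in $L^2$. Finally, matching ranks couples $\beta^\star$ and $\beta'$ with $\mathbb E\|\beta^\star-\beta'\|^2\to0$.

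By polarization, (C.1) also gives concentration for inner products of Lipschitz vector functions with bounded second moments. Finite nets make these statements uniform over bounded coefficient vectors $\mathbf c$.

We also need a fact about proximal paths. For convex $F$ and fixed $x$, put $x_\theta=\operatorname{Prox}_{\theta F}(x)$. Then
$$
\|x_\theta-x_{\theta'}\|^2\le\|x-x_{\theta'}\|^2-\|x-x_\theta\|^2\qquad(\theta<\theta').\tag{C.2}
$$
Indeed, with $r=x-x_\theta$ and $r'=x-x_{\theta'}$, monotonicity of $\partial F$ gives $\langle r'-r,\ r/\theta-r'/\theta'\rangle\ge0$. This implies $\langle r'-r,r\rangle\ge0$, which is (C.2).

**Lemma C.1.** *Fix $k$, $L$ and $\delta>0$, and let $\rho$ be smooth and strongly convex. W.o.p. the following holds for all $\theta>0$, $|\mathbf c|\le L$ and $|\bar{\mathbf c}|^2=\tau_*$. If*
$$
q=z[\mathbf c],\qquad w=\operatorname{Prox}_{\theta\rho}(\beta^\star+q)-\beta^\star,\qquad\bar w=g_*(\beta^\star+z[\bar{\mathbf c}])-\beta^\star ,
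$$
*and $\|w\|\le L$, then $\langle w,\bar w\rangle\ge\min\{\langle q,\bar w\rangle,R\}-\delta$.*

*Proof.* Proximal maps are nonexpansive, so a net reduces the claim to fixed $\mathbf c$ and $\bar{\mathbf c}$.

Let $d(\theta)=\|q-w\|$, and let $\bar d(\theta)$ be its deterministic equivalent from (C.1). Both are nondecreasing and continuous on $[0,\infty]$, and both vanish at $0$. Choose a grid in $\theta$ with $\bar d$-increments at most $\delta'$, ending when $\bar d=3L+1$ or $\theta=\infty$. Its size is bounded independently of $\rho$.

W.o.p. $|d-\bar d|\le\delta'$ on the grid, and $\|w\|\le L$ implies $d(\theta)\le3L$. By (C.2), $w$ is then within $O(\sqrt{\delta'})$ of its value at a grid point. It therefore suffices to treat a fixed $\theta$ with $\bar d(\theta)\le3L+1$.

For such $\theta$, (C.1) lets us replace the inner products by their expectations under an iid signal. Write $q=\lambda z[\bar{\mathbf c}]+q^\perp$, with $q^\perp$ independent of $z[\bar{\mathbf c}]$. Then $\mathbb E\langle q,\bar w\rangle=\lambda R$. By firm nonexpansiveness, the $j$th coordinate of $\operatorname{Prox}_{\theta\rho}$ belongs to $\mathcal G$ as a function of its $j$th argument. Condition on $q^\perp$ and on all the other coordinates, and apply (2.1). This gives $\mathbb E[w_j\bar w_j]\ge\min\{\lambda,1\}R$ for every $j$. ∎

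### C.2 A reference iteration

Write $\tilde x=V^Tx$, $\tilde X=U\Sigma$ and $K=\gamma_*(\tilde X^T\tilde X+\gamma_*I)^{-1}$. Start from an independent $\tilde q_0\sim N(0,\tau_*I)$ and iterate
$$
\begin{aligned}
w_t&=g_*(\beta^\star+q_t)-\beta^\star=a_*q_t+(1-a_*)v_t,\\
\tilde w_t'&=K(\tilde v_t+\tilde X^T\varepsilon/\gamma_*)=a_*\tilde q_{t+1}+(1-a_*)\tilde v_t .
\end{aligned}\tag{C.3}
$$
The second equalities define $v_t$ and $q_{t+1}$. This is VAMP in error coordinates, and it does not depend on the competing program.

In the next lemma, $\mathbb Q$ is the planted measure for any $F$ and $\tilde F$ that depend only on $(\beta^\star,\varepsilon)$.

**Lemma C.2.** *Fix $T$. Under $\mathbb Q$ there are independent standard Gaussian vectors $z_j$ and $\tilde u_j$, independent of $(\beta^\star,\varepsilon,b)$, with $z=z_0/|z_0|$ and $\tilde u=\tilde u_0/|\tilde u_0|$. They have the following properties for $t\le T+1$.*

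*(a) We have $q_t\simeq z[\mathbf c_t]$ and $\tilde v_t\simeq\tilde u[\mathbf c_t']$, for random coefficients with $|\mathbf c_t|^2=\tau_*$ and $|\mathbf c_t'|^2=\omega_*$.*

*(b) Each of $\sqrt p\,z,q_0,\dots,q_{T+1}$ has inner product $\simeq0$ with each of $\sqrt p\,u,v_0,\dots,v_{T+1}$.*

*(c) We have $\|w_t\|^2\simeq R$. W.o.p. $\|q_{T+1}-q_T\|\le e_T:=3\sqrt{\tau_*}\,\kappa^{T/2}$, where $\kappa\in(0,1)$ is a constant.*

*Part (c) also holds under the original law $\mathbb P$.*

*Proof.* We maintain orthogonal subspaces $\mathcal Z$ and $\mathcal U$ on which $V^T$ has been revealed. For $\langle\cdot,\cdot\rangle$, the space $\mathcal Z$ has an orthonormal basis $\simeq(z_j)$, and $V^T\mathcal U$ has one $\simeq(\tilde u_j)$. We start from $\mathbb Rz$ and $\mathbb Ru$ under $\mathbb Q$, and from zero subspaces under $\mathbb P$.

Suppose that $\|\tilde q_t\|^2\simeq\tau_*$ and that the projection of $\tilde q_t$ on $V^T\mathcal U$ is $\simeq0$. This holds for $t=0$. Choose a unit vector $x\perp V^T(\mathcal Z\oplus\mathcal U)$ such that $\tilde q_t\in V^T(\mathcal Z\oplus\mathcal U)+\mathbb Rx$. Given the past, $Vx$ is uniform on the unit sphere of $(\mathcal Z\oplus\mathcal U)^\perp$. Generate it as the normalized projection of a fresh Gaussian vector $z_j$. Then $Vx\simeq z_j$, and we add $Vx$ to $\mathcal Z$. This proves (a) for $q_t$.

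Apply (C.1) uniformly over the coefficients, together with Stein's lemma and $\mathbb Eg_*'=a_*$. We get $\langle v_t,z_j\rangle\simeq0$ and $\|w_t\|^2\simeq R$. By (2.3), $\|v_t\|^2\simeq\omega_*$. Revealing $V^T$ on the new direction of $v_t$, and adding that direction to $\mathcal U$, proves (a) for $\tilde v_t$ in the same way.

By (2.3), $\operatorname{tr}K/p\to1-a_*$. Gaussian concentration gives $\langle\tilde q_{t+1},\tilde u_j\rangle\simeq0$ and $\|w_t'\|^2\simeq\sigma^2G_\mu(\gamma_*)=R$. Hence $\|q_{t+1}\|^2\simeq\tau_*$, which closes the induction. Part (b) follows from $\mathcal Z\perp\mathcal U$.

Since $g_*\in\mathcal G$, we have $\|w_t-w_{t-1}\|^2\le\langle w_t-w_{t-1},q_t-q_{t-1}\rangle$. By (b), up to terms $\simeq0$ this reads
$$
(1-a_*)\|v_t-v_{t-1}\|^2\le a_*\|q_t-q_{t-1}\|^2 .
$$
By (a),
$$
a_*^2\|q_{t+1}-q_t\|^2\simeq\operatorname{Var}\Big(\frac{\gamma_*}{S+\gamma_*}\Big)\|v_t-v_{t-1}\|^2 .
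$$
The variable $\gamma_*/(S+\gamma_*)$ lies in $(0,1]$ and has mean $1-a_*<1$. Its variance is therefore at most $\kappa a_*(1-a_*)$ for some $\kappa\in(0,1)$. Combining the two displays proves (c). ∎

## Appendix D. Proof of Theorem 3.1

**Proposition D.1.** *For each $M$ there is a constant $C$ with the following property. Let $\eta>0$, and let $T$ be large enough in terms of $\eta$ and $M$. Put $w=\widehat\beta^{\rho,W}-\beta^\star$. W.o.p. under $\mathbb P$, if $\|w\|<M$ then:*

*(a) $\langle w,w_T\rangle\ge R-\eta$;*

*(b) when $W=I$, $\|w-w_T\|\le C\|X(w-w_T)\|+\eta$.*

*The same holds for the minimizer $\widehat\beta$ closest to $\beta^\star$, on the event $X^TW(y-X\widehat\beta)\neq0$.*

*Proof.* Put $A=X^TWX$, $\xi=X^TW\varepsilon$ and $s=\xi-Aw$. The constants $c,C>0$ below do not depend on the program, on $\eta$ or on $T$. W.o.p. $c\le\|\xi\|\le C$, so $\|s\|\le C$ when $\|w\|<M$.

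**Step 0: regularization.** We first treat the setting of Appendix B with
$$
F(w)=\rho(\beta^\star+w)+\tfrac\epsilon2|w|^2,\qquad\tilde F(\tilde w)=\tfrac12(\varepsilon-\tilde X\tilde w)^TW(\varepsilon-\tilde X\tilde w).
$$
Here $\rho$ is smooth and strongly convex, $0\le\epsilon\le1/p$, and $b$ is an independent centered Gaussian vector. We work on the event $\|s\|>\sqrt\epsilon$. When $\epsilon=0$ this event is almost sure: $s=0$ would force $w$ to minimize $F(w)-b^Tw$, which does not involve $\varepsilon$, and also $\xi=Aw$.

Our bounds will be uniform in $\rho$, $\epsilon$ and the variance of $b$. This implies the proposition, as follows. At fixed $p$, the least-norm minimizer is the limit of the minimizers for $\rho+t|\cdot|^2$ as $t\downarrow0$, with $\epsilon=0$. The minimizer closest to $\beta^\star$ is the limit as $\epsilon\downarrow0$; this is the oracle perturbation of Celentano and Montanari (2022). Each of these strongly convex problems is in turn a limit of problems of the above form: use mollified Moreau envelopes plus a vanishing quadratic, and let $b\to0$. The failure events are given by strict inequalities in $w$, so Fatou's lemma transfers the bounds.

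Given $b$, we absorb the linear term into $\rho$ and $F$. For every $\theta>0$,
$$
w=\operatorname{Prox}_{\theta\rho}(\beta^\star+w+\theta s-\theta\epsilon w)-\beta^\star .\tag{D.1}
$$
If $\|\theta s\|\le C$, then $\|\theta\epsilon w\|\le CM\sqrt\epsilon\to0$, so that term can be ignored.

**Step 1: $w$ and $s$ are not nearly parallel.** We show that, for a small constant $\Delta>0$, w.o.p. $\|w\|<M$ implies $\operatorname{dist}(w,\mathbb Rs)>\Delta$. In this step the constants do not depend on $\Delta$. Suppose that $w=\alpha\hat s+x$, where $\hat s=s/\|s\|$, $|\alpha|\le M$ and $\|x\|\le\Delta$.

Consider the paths $\theta\mapsto\operatorname{Prox}_{\theta F}(0)$ and $\theta\mapsto\operatorname{Prox}_{\theta\tilde F}(0)$, restricted to the ball of radius $M+1$. By (C.2), each has a $\Delta$-net with at most $1+(M+1)^2/\Delta^2$ points. The first net is independent of $(V,\varepsilon)$. The second depends only on $\varepsilon$.

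If $\alpha\le-\sqrt\Delta$, then $w=\operatorname{Prox}_{\theta F}(x)$ with $\theta=|\alpha|/\|s\|$. So $w$ is within $2\Delta$ of the first net. Hence w.o.p. $|\langle w,\xi\rangle|+|\langle Aw,\xi\rangle|\le C\Delta$, and $\langle s,\xi\rangle\ge c$. But then $\langle w,\xi\rangle\le-c\sqrt\Delta+C\Delta$, a contradiction for small $\Delta$.

If $|\alpha|<\sqrt\Delta$, then $\hat s$ is within $C\sqrt\Delta$ of $\xi/\|\xi\|$. If $\alpha\ge\sqrt\Delta$, then $\tilde w=\operatorname{Prox}_{\theta\tilde F}(\tilde x)$ with $\theta=\alpha/\|s\|$, so $\tilde w$ is within $2\Delta$ of the second net. In both cases $\hat s$ is within $C\sqrt\Delta$ of one of boundedly many vectors $V\tilde x_0/\|\tilde x_0\|$, where $\tilde x_0$ depends only on $\varepsilon$. Each of these is $\simeq$ a standard Gaussian vector $z_0$ independent of $(\beta^\star,b)$.

Put $L_0=\max\{2M,\sqrt{\tau_*}\}$, $q=L_0z_0$ and $\theta=(L_0-\alpha)/\|s\|$. Then $w+\theta s$ is within $C\sqrt\Delta$ of $q$. Take a fresh Gaussian vector $z_1$, and choose $\bar{\mathbf c}$ with $\bar{\mathbf c}_0=\tau_*/L_0$ and $|\bar{\mathbf c}|^2=\tau_*$. The vector $\bar w$ of Lemma C.1 satisfies $\langle q,\bar w\rangle\simeq R$. That lemma and (D.1) give $\langle w,\bar w\rangle\ge R-C\sqrt\Delta$. But $w$ is within $C\sqrt\Delta$ of $(\alpha/L_0)q$, so $\langle w,\bar w\rangle\le R/2+C\sqrt\Delta$. This is again a contradiction for small $\Delta$, which we now fix.

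**Step 2: pass to the planted measure.** We may now assume $\operatorname{dist}(w,\mathbb Rs)>\Delta$, so that $\sin\vartheta\ge\Delta/M$. Given $(\beta^\star,\varepsilon,\tilde q_0)$, the vector $w_T$ is computed from $2T+1$ products with $V$ or $V^T$. By Lemma B.1, it suffices to prove (a) and (b) w.o.p. under $\mathbb Q$, on the same event.

Put $\gamma=\gamma_2$, $a=\gamma_1/(\gamma_1+\gamma_2)$, $q=w+s/\gamma_1$ and $v=w-s/\gamma$. By (B.2), $q$ is a positive multiple of $z_0$, and $\tilde v=\nu\tilde u_0$ for some $\nu>0$. Moreover,
$$
q\perp v,\qquad w=aq+(1-a)v,\qquad s=a\gamma(q-v).\tag{D.2}
$$
Since $\|v\|>\Delta$, w.o.p. $\nu\ge\Delta/2$.

**Step 3: the linear stage.** Work in an eigenbasis of $\tilde X^TW\tilde X$, with eigenvalues $\ell_1\le\dots\le\ell_p\le C$. A bar denotes an average over $i$, so $\bar\ell\ge1/M$. Let $k_i\in[c,1]$ be the diagonal entries of $K$; then $\omega_*\bar k\to R$.

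Put $\zeta_i=\tilde\xi_i/\sqrt{\ell_i}$, with $\zeta_i=0$ if $\ell_i=0$. The vector $\zeta$ has covariance at most $\sigma^2I$, and $\operatorname{Var}\zeta_i\ge\sigma^2/M$ when $\ell_i>0$. From $\xi-Aw=\gamma(w-v)$ and a direct covariance computation,
$$
\tilde w_i=\frac{\sqrt{\ell_i}\,\zeta_i+\gamma\nu\,\tilde u_{0i}}{\ell_i+\gamma},\qquad\mathbb E\big[\tilde\xi_i\,(K\tilde X^T\varepsilon/\gamma_*)_i\big]=\omega_*\ell_ik_i.\tag{D.3}
$$

The parameters $\gamma$ and $\nu$ are random, so we need a uniform estimate. Let $x,x'$ be any of the jointly Gaussian vectors $\zeta$, $\tilde u_j$, $K\tilde u_j$ and $K\tilde X^T\varepsilon$. Apply the Hanson–Wright inequality to the $p$ partial sums of $x_ix_i'$, and sum by parts. This gives
$$
\frac1p\sum_it_i(x_ix_i'-\mathbb Ex_ix_i')\simeq0,\tag{D.4}
$$
uniformly over sequences $(t_i)$ of bounded size and bounded total variation.

Fix a large $L$. The set $\mathcal I=\{i:\ell_i+\gamma^2\nu^2>L^2(\ell_i+\gamma)^2\}$ is an interval of indices. On it,
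$$
\tilde w_i^2\ge L^2(\zeta_i\sin\phi_i+\tilde u_{0i}\cos\phi_i)^2,\qquad\tan\phi_i=\sqrt{\ell_i}/(\gamma\nu).
$$
The angles $\phi_i$ are monotone, so (D.4) and $\|w\|<M$ give $|\mathcal I|\le Cp/L^2$. By (D.4) and Cauchy–Schwarz, $\mathcal I$ then contributes at most $C/L$ to the inner products of $\tilde w$ with $\tilde w_T'$, $\tilde v_T$ and $\tilde u_0$. Off $\mathcal I$, the two coefficients in (D.3) are at most $L$. They are unimodal in $i$, so (D.4) applies there.

Define
$$
d_i=\frac{\ell_i}{\ell_i+\gamma},\qquad r_i=(1-d_i)\mathbf 1_{i\notin\mathcal I},\qquad\lambda=\frac{\nu\,\mathbf c'_{T0}}{\omega_*}.
$$
Let $\approx$ denote equality w.o.p. up to $C(L^{-1}+e_T)$, with $C$ independent of $L$. We take $L$ and $T$ so large that this error is negligible compared with $\eta$ and the constants $c$. Since $w_T'-w_T=a_*(q_{T+1}-q_T)$, Lemma C.2 and (D.3) give
$$
\langle w,w_T\rangle\approx R-\omega_*(1-\lambda)\,\overline{rk},\qquad\langle w,v_T\rangle\approx\omega_*\lambda\bar r,\qquad1-a\approx\bar r\approx1-\bar d.\tag{D.5}
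$$
The last relation compares $\langle\tilde w,\tilde u_0\rangle\approx\nu\bar r$ with its exact value $(1-a)\nu\|\tilde u_0\|^2$.

If $\gamma<1$, then $\bar d\ge c$. Hence $a\ge c$ and $\|q\|\le M/a\le C$.

If $\gamma\ge1$, then $1-a\ge c$, so $\nu\le C$. In this case
$$
\tilde s_i=\frac{\gamma\sqrt{\ell_i}}{\ell_i+\gamma}\,\zeta_i-\gamma d_i\nu\,\tilde u_{0i},\qquad c\ell_i\le\gamma d_i\le\ell_i ,
$$
and (D.4) applies without truncation. Pairing $\tilde s$ with $\tilde u_0$ and with $\tilde w_T'$, and using (D.2), gives
$$
a\gamma\simeq\gamma\bar d\in[c,C],\qquad\langle s,w_T\rangle\approx\omega_*(1-\lambda)\,\gamma\,\overline{dk}.\tag{D.6}
$$
So again $\|q\|\le\|s\|/(a\gamma)\le C$.

**Step 4: proof of (a).** Suppose that $\langle w,w_T\rangle<R-\eta$. Since $\overline{rk}\le\bar r\le1$, (D.5) gives
$$
1-\lambda\ge(1-\lambda)\bar r\ge c\eta .
$$
We claim that $\langle q-w,w_T\rangle\ge c\eta$.

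If $\gamma\ge1$, then $q-w=\frac{1-a}{a\gamma}s$, and the claim follows from (D.6).

If $\gamma<1$, use $a(q-w)=(1-a)(w-v)$. By Lemma C.2(b) and (D.5),
$$
\langle(1-a)v,w_T\rangle\simeq(1-a_*)\langle w,v_T\rangle\approx R\lambda\bar r .
$$
Therefore
$$
a\langle q-w,w_T\rangle\approx\bar r\big(R-\omega_*(1-\lambda)\overline{rk}\big)-R\lambda\bar r=(1-\lambda)\bar r\,\big(R-\omega_*\overline{rk}\big).
$$
The last factor is at least $\omega_*\overline{dk}-o(1)\ge c$, which proves the claim.

Thus both $R$ and $\langle q,w_T\rangle$ exceed $\langle w,w_T\rangle$ by $c\eta$. But $q$ is a bounded multiple of $z_0$, and (D.1) holds with $\theta=1/\gamma_1$. This contradicts Lemma C.1 with $\bar{\mathbf c}=\mathbf c_T$.

**Step 5: proof of (b).** Let $W=I$ and $s_T=a_*\gamma_*(q_T-v_T)$. By (C.3), $\xi-Aw_T'=a_*\gamma_*(q_{T+1}-v_T)$. So, under either measure, w.o.p.
$$
\|\xi-Aw_T-s_T\|\le Ce_T.\tag{D.7}
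$$
With $D=\|X(w-w_T)\|+e_T$, this gives $\|s-s_T\|\le CD$. Now
$$
s-s_T=(a\gamma q-a_*\gamma_*q_T)-(a\gamma v-a_*\gamma_*v_T).
$$
The two brackets are bounded, and their inner product is $\simeq0$ by Lemma C.2(b). So each has norm at most $CD$. The directions of $q$ and $v$ are therefore within $CD$ of those of $q_T$ and $v_T$.

By (D.2) and (C.3), $w-w_T$ is within $CD$ of $xw_T'+x'v_T$ for some bounded scalars $x,x'$. By Lemma C.2(a),
$$
\|X(xw_T'+x'v_T)\|^2\simeq x^2\sigma^2\,\mathbb E\frac{S^2}{(S+\gamma_*)^2}+\omega_*\,\mathbb E\Big[S\Big(\frac{x\gamma_*}{S+\gamma_*}+x'\Big)^2\Big].
$$
This quadratic form is positive definite. Hence $|x|+|x'|\le CD$, which proves (b). ∎

**Proof of Theorem 3.1.** *(i)* Let $t\in[0,1]$ and $M_0=(\mathbb EB^2)^{1/2}+\sqrt R+2$. Take $W=I$, and let $\rho(\beta)=\sum_j(h_*(\beta_j)+t\beta_j^2/2)$ on $\{\|\beta\|\le M_0\}$, with $\rho=+\infty$ elsewhere. A minimizer exists, and its error vector $w$ is bounded.

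By (2.3), $s_T=(\sigma^2/\tau_*)(q_T-w_T)$. This is a subgradient of $\sum_jh_*(\beta_j)$ at $\beta^\star+w_T$, a point which w.o.p. has norm at most $M_0-1$. Monotonicity of $\partial\rho$ and (D.7) give
$$
0\le\big\langle w-w_T,\ \xi-Aw-s_T-t(\beta^\star+w_T)\big\rangle\le-\|X(w-w_T)\|^2+C(e_T+t).
$$
Proposition D.1(b), with $M$ enlarged if necessary, now gives w.o.p.
$$
\|w-w_T\|\le C\sqrt{e_T+t}+\eta.\tag{D.8}
$$
When the right side is below one, the norm constraint is inactive. By convexity, $\beta^\star+w$ is then also the least-norm minimizer of the unconstrained problem. Since $\|w_T\|^2\simeq R$, taking $t=0$, $\eta$ small and $T$ large proves (i). Taking $t>0$ proves the remark after the theorem.

*(ii)* Enlarge $M$ in Proposition D.1(a) and take a union bound over the $e^{o(p)}$ programs. W.o.p. we have $\langle\widehat\beta_k-\beta^\star,w_T\rangle\ge R-\eta$ for every $k$ with $\|\widehat\beta_k\|\le M$. This inequality is linear in $\widehat\beta_k$, so it holds on the convex hull.

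By (D.8), we may replace $w_T$ by $\widehat\beta_{\rm opt}-\beta^\star$ at a cost of $C\eta$. Together with (i), this gives
$$
\langle\bar\beta-\widehat\beta_{\rm opt},\ \widehat\beta_{\rm opt}-\beta^\star\rangle\ge-C\eta
$$
for all $\bar\beta$ in the hull. Expanding $\|\bar\beta-\beta^\star\|^2$ around $\widehat\beta_{\rm opt}$ and rescaling $\eta$ yields (3.1).

*(iii)* Apply (ii) with $M\ge M_0$. Estimators of norm greater than $M_0$ have error greater than $R$ for large $p$. ∎

## Appendix E. Proofs of the remaining results

**Proof of Proposition 3.2.** Every pair $(\mu,\pi)$ under consideration is realized by a model with $n=p$ and an iid signal. Theorem 3.1 was proved for an arbitrary solution of (2.2). By parts (i) and (iii), all solutions therefore give the same $R$. Since $m_{\rm cvx}$ is strictly increasing, the solution is unique.

The map $L_\mu\circ\mathcal E_{\rm cvx}$ is continuous and bounded away from $0$ and $\infty$. By uniqueness,
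$$
L_\mu(\mathcal E_{\rm cvx}(\tau))-\tau\quad\text{has the sign of}\quad\tau_*(\mu)-\tau.\tag{E.1}
$$
Apply this with $\mu=\mu_2$ and $\tau=\tau_*(\mu_1)$. At fixed $\omega$, the value $L_\mu(\omega)$ is strictly increasing in $G_\mu(\sigma^2/\omega)$. Strict monotonicity of $m_{\rm cvx}$ finishes the proof. ∎

**Proof of Corollary 3.3.** Since $m_{\rm cvx}\ge m_\pi$, we have $L_\mu(\mathcal E_{\rm cvx}(\tau_B^+))\ge\tau_B^+$. By (E.1), $\tau_*\ge\tau_B^+$, so $R\ge m_{\rm cvx}(\tau_B^+)$. Orthogonality of the posterior mean gives $m_{\rm cvx}(\tau)=m_\pi(\tau)+\mathbb E(g_\tau(Y)-f_\tau(Y))^2$. ∎

**Proof of Proposition 4.1.** All minimizers have the same fitted values, and hence the same $s=X^T(y-X\widehat\beta)$. If $s\ne0$, apply Proposition D.1(a) to the minimizer closest to $\beta^\star$, and use Cauchy–Schwarz with $\|w_T\|^2\simeq R$.

If $s=0$, every minimizer also minimizes $\rho$. When $\rho$ has at most one minimizer, Theorem 3.1(iii) therefore applies. In general, the error has component $X^+\varepsilon$ in the row space of $X$. For every $t>0$,
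$$
\|X^+\varepsilon\|^2\ge\|(X^TX+tI)^{-1}X^T\varepsilon\|^2\simeq\sigma^2\,\mathbb E\frac S{(S+t)^2},
$$
and the right side increases to $\sigma^2I_+$ as $t\downarrow0$. If $I_+=\infty$, this suffices. If $p_0=0$, then $\sigma^2I_+\ge\sigma^2G_\mu(\gamma_*)=R$. ∎
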